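# A short proof of finite termination and optimality for a family of weighted conjugate-gradient-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main results of Oviedo, Andreani and Raydan on their family of weighted conjugate-gradient-type methods for strictly convex quadratics. In exact arithmetic, each member of the family reduces its merit function q-linearly and minimizes it over the current affine Krylov subspace. Each member also reaches the solution in at most $p$ iterations, where $p$ is the number of distinct eigenvalues of the Hessian. Optimality and termination follow from one induction, which passes from iteration $k-1$ to iteration $k+1$. Over these two iterations the Krylov subspace gains at most two dimensions, and the two line searches supply the two missing orthogonality conditions. No result on the conjugate gradient method is used.

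**Keywords** Gradient methods · Parallel tangents · Krylov subspaces · Finite termination · Strictly convex quadratics

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax-b^\top x, \tag{1}$$

where $b\in\mathbb R^n$ and $A$ is symmetric positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Its solution is $x^*=A^{-1}b$. The conjugate gradient (CG) method of Hestenes and Stiefel [5] minimizes $f$ over growing affine Krylov subspaces, and therefore finds $x^*$ in finitely many steps.

The delayed weighted gradient method (DWGM) of Oviedo [7] follows each gradient step with a search along the line through the preceding iterate. Andreani and Raydan [1] showed that it also terminates finitely, and that it minimizes the gradient norm over the explored subspace. Oviedo, Andreani and Raydan [8] then joined CG and DWGM by a family indexed by $\mu\in[0,1]$. Their main result is that every member converges q-linearly, terminates finitely, and minimizes a merit function $F_\mu$ over the explored subspace. The last two properties are derived there from three lemmas on neighboring iterates, three further inductions, and two proofs taken from [1].

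A shorter proof can be assembled from classical results. Passing to a weighted inner product, as is customary for CG [2], turns each member of the family into the method of parallel tangents (Partan) of Shah, Buehler and Kempthorne [11]. The resemblance is noted in [8]. Luenberger [6, pp. 254–256] proves by induction that Partan reproduces the CG iterates. His proof relies on the conjugate gradient theorem and the expanding subspace theorem, each of which has its own induction. This is the simplest earlier route that we know. Short derivations of CG, such as that of Ek and Forsgren [4], can replace its CG part, but the passage from Partan to CG must still be made.

In this note we remove CG from the argument. Luenberger observes that the gradients at the two points defining the second search line are both orthogonal to the current gradient. We use the fact that they are orthogonal to a whole hyperplane of the next Krylov subspace. A dimension count then finishes the proof. Thus a single induction, about as long as the passage from Partan to CG alone, replaces all three.

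The ingredients are classical. Besides Luenberger's observation, they are the parallel subspace property of quadratics [9, 11] and the symmetry argument behind three-term recurrences (see, e.g., [3]). Our contribution is only their combination into a direct proof, which we have not seen elsewhere.

Section 2 recalls the algorithm, and Section 3 proves the convergence rate. Section 4 contains the induction and deduces orthogonality, finite termination and optimality. Together these sections prove Theorems 1–5 and Corollary 1 of [8], for every $\mu\in[0,1]$ and every starting point. Section 5 closes with some remarks.

## 2 The family of methods

Fix $\mu\in[0,1]$ and set

$$W_\mu=(1-\mu)I+2\mu A,\qquad \langle u,v\rangle=u^\top W_\mu v .$$

Throughout, the symbol $\perp$ and the word "orthogonal" refer to this inner product. Since $W_\mu$ and $W_\mu A$ are symmetric positive definite,

$$\langle Au,v\rangle=\langle u,Av\rangle,\qquad \langle Av,v\rangle>0\quad\text{for } v\ne0. \tag{2}$$

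Because $\nabla f(x)=A(x-x^*)$, the merit function of [8] can be written as

$$F_\mu(x):=\tfrac{1-\mu}{2}(x-x^*)^\top A(x-x^*)+\mu\|\nabla f(x)\|_2^2=\tfrac12\langle A(x-x^*),x-x^*\rangle .$$

Hence $F_\mu(x+v)=F_\mu(x)+\langle\nabla f(x),v\rangle+\frac12\langle Av,v\rangle$. For every subspace $S$, it follows that

$$\nabla f(x)\perp S\quad\Longrightarrow\quad x\text{ is the unique minimizer of }F_\mu\text{ on }x+S. \tag{3}$$

**Algorithm 1** (generalized DWGM [8]). Given $x_0\in\mathbb R^n$, set $x_{-1}=x_0$ and $g_{-1}=g_0=\nabla f(x_0)$. For $k=0,1,\dots$, stop if $g_k=0$, and otherwise compute

$$
\begin{aligned}
\alpha_k&=\frac{\langle g_k,g_k\rangle}{\langle g_k,Ag_k\rangle}, & z_k&=x_k-\alpha_kg_k, & r_k&=g_k-\alpha_kAg_k,\\[2pt]
s_k&=z_k-x_{k-1}, & y_k&=r_k-g_{k-1}, & \beta_k&=-\frac{\langle g_{k-1},s_k\rangle}{\langle y_k,s_k\rangle},\\[2pt]
x_{k+1}&=x_{k-1}+\beta_ks_k, & g_{k+1}&=g_{k-1}+\beta_ky_k .
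\end{aligned}
$$

As in [8], the analysis assumes exact arithmetic. A positive stopping tolerance would only truncate the sequence.

Since $\nabla f$ is affine, we have $g_k=\nabla f(x_k)$, $r_k=\nabla f(z_k)$ and $y_k=As_k$. In particular, $\beta_k$ is defined whenever $s_k\neq0$. The formulas for $\alpha_k$ and $\beta_k$ say precisely that

$$r_k\perp g_k,\qquad g_{k+1}\perp s_k. \tag{4}$$

By (3), the point $z_k$ minimizes $F_\mu$ on the line $x_k+\operatorname{span}\{g_k\}$, and $x_{k+1}$ minimizes it on the line through $x_{k-1}$ and $z_k$.

## 3 Convergence analysis

We obtain the rate by the standard comparison with a constant step-size. The same estimate shows that the algorithm cannot break down.

**Theorem 1** *Let $\rho=(\lambda_1-\lambda_n)/(\lambda_1+\lambda_n)$. Whenever $g_k\ne0$, we have $s_k\neq0$, so that $x_{k+1}$ is well defined, and*

$$F_\mu(x_{k+1})\le\rho^2F_\mu(x_k).$$

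*Proof* Take $t=2/(\lambda_1+\lambda_n)$, so that $|1-t\lambda_i|\le\rho<1$ for all $i$. Let $\xi_i$ be the coordinates of $x_k-x^*$ in a Euclidean orthonormal eigenbasis of $A$, and let $\omega_i=\lambda_i(1-\mu+2\mu\lambda_i)>0$. Since $x_k-tg_k-x^*=(I-tA)(x_k-x^*)$,

$$F_\mu(z_k)\le F_\mu(x_k-tg_k)=\tfrac12\sum_i\omega_i(1-t\lambda_i)^2\xi_i^2\le\rho^2F_\mu(x_k)<F_\mu(x_k).$$

Also $F_\mu(x_k)\le F_\mu(x_{k-1})$: this is trivial for $k=0$, and for $k\ge1$ it comes from the previous iteration. Hence $z_k\ne x_{k-1}$, that is, $s_k\ne0$. The second line search then gives $F_\mu(x_{k+1})\le F_\mu(z_k)\le\rho^2F_\mu(x_k)$. □

## 4 Orthogonality, finite termination and optimality

Let $\mathcal K_0=\{0\}$ and $\mathcal K_j=\operatorname{span}\{g_0,Ag_0,\dots,A^{j-1}g_0\}$ for $j\geq1$. These subspaces are nested, their dimension grows by at most one at each step, and $A\mathcal K_j\subseteq\mathcal K_{j+1}$. Moreover,

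$$x\in x_0+\mathcal K_j\quad\Longrightarrow\quad\nabla f(x)=g_0+A(x-x_0)\in\mathcal K_{j+1}. \tag{5}$$

The following theorem is the core of the paper.

**Theorem 2** *Every iterate $x_k$, $k\geq 0$, of Algorithm 1 satisfies*

$$x_k\in x_0+\mathcal K_k\qquad\text{and}\qquad g_k\perp\mathcal K_k .$$

*Proof* The case $k=0$ is trivial. The case $k=1$ holds because $s_0=-\alpha_0g_0$ spans $\mathcal K_1$ and $g_1\perp s_0$.

Let $k\ge1$, assume the statement for $k-1$ and $k$, and let $g_k\ne0$. By (5), $g_{k-1}\in\mathcal K_k$ and $g_k\in\mathcal K_{k+1}$. Thus $s_k=x_k-x_{k-1}-\alpha_kg_k\in\mathcal K_{k+1}$, and so $x_{k+1}\in x_0+\mathcal K_{k+1}$. Put

$$H=\mathcal K_{k-1}+\operatorname{span}\{g_k\}.$$

Both $g_{k-1}$ and $r_k$ are orthogonal to $H$:

- We have $g_{k-1}\perp\mathcal K_{k-1}$ by hypothesis, and $g_{k-1}\perp g_k$ because $g_{k-1}\in\mathcal K_k$.
- We have $r_k\perp g_k$ by (4). For $v\in\mathcal K_{k-1}$, (2) gives $\langle r_k,v\rangle=\langle g_k,v-\alpha_kAv\rangle=0$, because $v-\alpha_kAv\in\mathcal K_k$.

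Therefore $As_k=r_k-g_{k-1}$ and $g_{k+1}=g_{k-1}+\beta_kAs_k$ are orthogonal to $H$ as well. With (4), this gives $g_{k+1}\perp H+\operatorname{span}\{s_k\}$.

Now $g_k\notin\mathcal K_{k-1}$, since $g_k$ is nonzero and orthogonal to $\mathcal K_{k-1}$. Likewise $s_k\notin H$, since $As_k\perp H$ while $\langle As_k,s_k\rangle>0$. Hence

$$\mathcal K_{k-1}\subsetneq H\subsetneq H+\operatorname{span}\{s_k\}\subseteq\mathcal K_{k+1}.$$

As $\dim\mathcal K_{k+1}\le\dim\mathcal K_{k-1}+2$, the last inclusion is an equality. Thus $g_{k+1}\perp\mathcal K_{k+1}$. □

*Remark 1* Geometrically, $x_{k-1}$ and $z_k$ minimize $F_\mu$ on two parallel hyperplanes of $x_0+\mathcal K_{k+1}$, namely $x_{k-1}+H$ and $z_k+H$. The line through two such minimizers contains the minimizer over all of $x_0+\mathcal K_{k+1}$. This is the parallel subspace property mentioned in the introduction.

The orthogonality relations of [8, Lemma 3, Theorems 2 and 5] can now be read off.

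**Corollary 1** *The vectors generated by Algorithm 1 satisfy*

a. $g_k\perp g_j$ *for $k\ge1$ and $-1\le j\le k-1$;*

b. $g_k\perp x_j-x_{j-1}$ *for $1\le j\le k$;*

c. $r_k\perp g_j$ *for $k\ge2$ and $-1\le j\le k-2$.*

*Proof* Recall that $g_{-1}=g_0$, and that $g_j\in\mathcal K_{j+1}$ for $j\geq0$ by (5). In (a) and (b), the vector on the right lies in $\mathcal K_k$, so Theorem 2 applies. In (c), it lies in $\mathcal K_{k-1}\subseteq H$, and we showed above that $r_k\perp H$. □

### 4.1 Finite termination

Write $g_0=u_1+\dots+u_d$, where the $u_i$ are eigenvectors of $A$ for distinct eigenvalues $\nu_1,\dots,\nu_d$. We take $d=0$ if $g_0=0$. If $A$ has $p$ distinct eigenvalues, then $d\le p\le n$. The counting argument below is the usual one for Krylov methods; see, e.g., [12, Section 3.1].

**Theorem 3** *Algorithm 1 stops after exactly $d$ iterations, with $x_d=A^{-1}b$. In particular, it needs at most $p\leq n$ iterations.*

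*Proof* The $d$-dimensional space $\operatorname{span}\{u_1,\dots,u_d\}$ contains every $\mathcal K_j$, and hence every $g_k$. The gradients are pairwise orthogonal, so at most $d$ of them are nonzero. The algorithm therefore stops at some $m\le d$, with $g_m=0$ and $x_m=A^{-1}b$.

Since $x_m\in x_0+\mathcal K_m$, there is a polynomial $q$ of degree at most $m$, with $q(0)=1$, such that

$$0=g_m=q(A)g_0=\sum_{i=1}^d q(\nu_i)u_i .$$

The nonzero polynomial $q$ thus has $d$ distinct roots, so $m\ge d$. □

*Remark 2* With the convention that the sequence stays at $x^*$ after stopping, we obtain $x_p=x_n=A^{-1}b$, which is Theorems 3 and 4 of [8]. The phrase "exactly $p$ iterations" in the abstract of [8] should be understood in this sense. The solution is *first* reached at iteration $p$ if and only if $g_0$ has a nonzero component in every eigenspace of $A$.

### 4.2 Optimality on the explored affine subspace

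The subspace explored by iteration $k$ is

$$V_k=x_0+\operatorname{span}\{x_j-x_{j-1}:1\le j\le k\},$$

which is the affine hull of $x_0,\dots,x_k$.

**Theorem 4** *For $0\le k\le d$, we have $V_k=x_0+\mathcal K_k$, and $x_k$ is the unique minimizer of $F_\mu$ on this set.*

*Proof* By Theorem 2 and (3), $x_k$ is the unique minimizer on $x_k+\mathcal K_k=x_0+\mathcal K_k$, and this set contains $V_k$.

The vectors $g_0,\dots,g_k$ are pairwise orthogonal, and only the last one can vanish, so they are affinely independent. Their preimages $x_0,\dots,x_k$ under the affine map $\nabla f$ are then affinely independent too. Hence $\dim V_k=k\ge\dim\mathcal K_k$, and the two sets coincide. □

*Remark 3* We have $F_0=f-f(x^*)$ and $F_1=\|\nabla f\|_2^2$. The CG iterate is the minimizer of the first function on $x_0+\mathcal K_k$, and the conjugate residual iterate is the minimizer of the second [10]. By Theorem 4, Algorithm 1 reproduces these two methods for $\mu=0$ and $\mu=1$, respectively. This identification is a consequence of the proof and plays no part in it.

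## 5 Concluding remarks

We have derived the orthogonality, termination and optimality properties of the family in [8] from the two line-search conditions (4) and a dimension count. No second algorithm or auxiliary sequence of conjugate directions is constructed. The proof also needs neither the inequality $\beta_k>1$, on which the analysis in [8] depends, nor the Kantorovich inequality.

The particular form of $W_\mu$ is immaterial. Theorems 1–4 hold for any symmetric positive definite $W$ that commutes with $A$, with merit function $\frac12(x-x^*)^\top WA(x-x^*)$. The only change is in the proof of Theorem 1, where one uses a common eigenbasis of $A$ and $W$ and takes the $\omega_i$ to be the eigenvalues of $WA$. The argument is confined to exact arithmetic, and it does not explain the floating-point differences between members of the family reported in [8].
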